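# ADAPTIVE AND RANDOMIZED MINIMAX CLASSIFICATION PROBLEMS WITH A FEATURE BUDGET

Claude

*Autonomous unpublished manuscript*

*Abstract*  For two classes known only through their means and positive definite covariance matrices, Kitahara et al. [8] show that quadratic and convex classifiers cannot improve on the worst-case error of a linear one. We ask what nonlinearity can gain when only $k$ features of a sample may be read, each chosen in the light of the values already seen. Suppose that $\kappa^{-1}\Sigma_2\preceq\Sigma_1\preceq\kappa\Sigma_2$. We prove that every deterministic classifier of this kind is matched, with no loss in worst-case error, by a linear classifier on at most $33k\sqrt\kappa$ fixed features. A randomized one is matched by $O(k\kappa)$ features, up to any fixed factor larger than $2$ in the error. Both orders are optimal when $\kappa$ is large and $k\ge 2\log_2\kappa$. Without a bound on $\kappa$, exactly $2^k-1$ features are needed in the worst case for deterministic classifiers, and no function of $k$ suffices for randomized ones.

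**Keywords**: Optimization, minimax classification, feature selection, decision tree, adaptivity

## 1. Introduction

In many classification tasks, every feature of a new sample has to be paid for. Two kinds of classifiers keep this cost low. A sparse linear classifier measures the same few features on all samples. A decision tree [4], or a more general sequential rule [14], lets earlier measurements determine the next one. This paper compares the two in the minimax model.

The model is due to Lanckriet et al. [9]. Only the mean vector and the covariance matrix of each class are known, and a classifier is judged by its misclassification probability under the least favorable distributions. Lanckriet et al. [9] compute the best linear classifier by second order cone programming, and Bhattacharyya [3] uses the model for feature selection. Kitahara et al. [8] ask whether nonlinear classifiers do better, and prove that neither quadratic functions nor convex sets do. However, the hyperplane in their proof may involve all the features. Their theorems therefore leave open whether a nonlinear classifier can achieve the same guarantee with far fewer measurements.

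Related questions have a long history in information-based complexity. Adaptive measurements give essentially no gain on a symmetric convex set (Gal and Micchelli [5]), while bisection can give a large gain without symmetry (see the survey by Novak [12]). The argument for symmetric sets covers deterministic classifiers when the two covariance matrices are proportional. We are not aware of an earlier bound for general covariance matrices.

We introduce the Sparse Linear, the Adaptive, and the Randomized Minimax Classification problems (SLMC, AMC, and RMC). An adaptive classifier reads $k$ real numbers and may branch on them in any measurable way. Thus even for $k=2$ it may involve every feature. Suppose that the two covariance matrices are positive definite and agree within a factor $\kappa$. Our main theorem says that $33k\sqrt\kappa$ fixed features support a linear classifier which is at least as good as a given deterministic adaptive one. The bound depends on neither the dimension nor the error level. The proof is constructive: we run the adaptive classifier on at most $33\sqrt\kappa$ chosen points and keep the features it reads.

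We also show that $2^k-1$ features suffice whatever $\kappa$ is, and that this number cannot be lowered. Randomized classifiers obey a different law. Apart from a factor of about $2$ in the error, they are matched by $O(k\kappa)$ features, and no bound independent of $\kappa$ exists. The orders $k\sqrt\kappa$ and $k\kappa$ are attained when $\kappa$ is large and $k\ge2\log_2\kappa$.

From [8] we take the idea of replacing a classifier by the convex quadratic function which certifies its error. Our selection procedure resembles the fully corrective greedy method of Shalev-Shwartz et al. [13], whose sparsity bounds are linear in a condition number. The square root comes from a further observation. Successive steps produce misclassified points in mutually orthogonal directions, and the trace of a single certificate has to pay for all of them.

Sections 2, 3, and 4 define the three problems and give the lemmas needed for each. Section 5 proves the upper bounds, Section 6 shows that they are sharp, and Section 7 concludes.

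We use the following notation. The features of $z\in\Re^n$ are its coordinates, and $z_S$ is the restriction of $z$ to a set $S$ of features. The Euclidean norm is $\|\cdot\|$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $x\sim(\mu,\Sigma)$ if $x$ has mean $\mu$ and covariance matrix $\Sigma$.

## 2. The Sparse Linear Minimax Classification Problem

This section adds a feature budget to the problem of Lanckriet et al. [9].

In the whole paper, Class $i\in\{1,2\}$ has a mean $\mu_i\in\Re^n$ and a positive definite covariance matrix $\Sigma_i$. We put $\|u\|_i^2=u^T\Sigma_i^{-1}u$. A linear classifier $l(z)=a^Tz+b$, $a\ne0$, uses the features in the support of $a$. Its worst-case errors are

$$e_1(l)=\sup_{x\sim(\mu_1,\Sigma_1)}\Pr\{l(x)\ge0\},\qquad e_2(l)=\sup_{x\sim(\mu_2,\Sigma_2)}\Pr\{l(x)\le0\}.$$

DEFINITION 2.1 *(SLMC) The Sparse Linear Minimax Classification problem is to minimize $\max\{e_1(l),e_2(l)\}$ over linear classifiers using at most $N$ features. We denote the infimum by $\alpha_L(N)$.*

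LEMMA 2.1 *(Marshall and Olkin [10]) For a nonempty closed convex set $D\subset\Re^n$,*

$$\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{x\in D\}=\frac1{1+\min_{z\in D}\|z-\mu_i\|_i^2}.$$

For $0<\beta<1$, define the ellipsoid

$$B_i(\beta)=\{z\in\Re^n\mid 1+\|z-\mu_i\|_i^2\le1/\beta\}.$$

We say that a feature set $S$ *separates* two sets $A_1,A_2\subset\Re^n$ if there are no $z\in A_1$ and $z'\in A_2$ with $z_S=z'_S$.

LEMMA 2.2 *If $S$ separates nonempty open convex sets $A_1$ and $A_2$, then some linear classifier $l$ using only features of $S$ is negative on $A_1$ and positive on $A_2$. If $A_i$ is the interior of $B_i(\beta_i)$, then $e_i(l)\le\beta_i$.*

PROOF. The projections of $A_1$ and $A_2$ onto the features in $S$ are disjoint, open, and convex, so a hyperplane separates them strictly. The second statement follows by applying Lemma 2.1 to the two closed half spaces. □

## 3. The Adaptive Minimax Classification Problem

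We now allow the choice of features to depend on the sample.

An *adaptive classifier with budget $0$* is a constant, $1$ or $2$. One with budget $k\ge1$ either is constant, or reads a feature $z_j$ and continues with a classifier of budget $k-1$ which may depend on the value $z_j$. All choices are Borel functions of the values read. Let $h(z)$ be the output and $T(z)$ the set of features read. Then $|T(z)|\le k$, and

$$z'_{T(z)}=z_{T(z)}\quad\text{implies}\quad h(z')=h(z).\tag{1}$$

The worst-case errors of $h$ are

$$e_i(h)=\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{h(x)\ne i\}\qquad(i=1,2).\tag{2}$$

DEFINITION 3.1 *(AMC) The Adaptive Minimax Classification problem is to minimize $\max\{e_1(h),e_2(h)\}$ over adaptive classifiers with budget $k$. We denote the infimum by $\alpha_A(k)$.*

Lemma 2.1, applied to a single point, shows that

$$h=i\ \text{ on }\ B_i(\beta)\qquad\text{whenever } e_i(h)<\beta<1.\tag{3}$$

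Put $\phi_i(z)=(1,\ \Sigma_i^{-1/2}(z-\mu_i))\in\Re^{n+1}$, and call $\int\phi_i\phi_i^T\,d\nu$ the *moment matrix* of a nonnegative measure $\nu$. It is the identity $I$ exactly when $\nu$ is a probability distribution with moments $(\mu_i,\Sigma_i)$. Every positive definite matrix is the moment matrix of a multiple of a normal distribution.

The following duality is due to Isii [7]. For quadratic classifiers it is the semidefinite representation of [15], which is used in [8]. We include the short proof.

LEMMA 3.1 *For a Borel function $h:\Re^n\to\{1,2\}$ and $i\in\{1,2\}$, there is $Q_i\succeq O$ such that $\mathbf{tr}\,Q_i=e_i(h)$ and $\phi_i(z)^TQ_i\phi_i(z)\ge1$ whenever $h(z)\ne i$.*

PROOF. Let $D=\{z\mid h(z)\neq i\}$. For positive definite $M$, let $v(M)$ be the supremum of $\nu(D)$ over measures with moment matrix $M$. The function $v$ is finite, concave, and positively homogeneous. A supergradient $Q_i$ at $I$ therefore satisfies $\mathbf{tr}\,Q_i=v(I)=e_i(h)$ and $v(M)\le\mathbf{tr}(Q_iM)$.

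Take $M=\phi_i(z)\phi_i(z)^T+tI$ and let $t\downarrow0$. This shows that $\phi_i(z)^TQ_i\phi_i(z)$ is at least $1$ on $D$ and at least $0$ everywhere. The latter gives $Q_i\succeq O$. □

## 4. The Randomized Minimax Classification Problem

A *randomized classifier with budget $k$* draws a random seed independently of the sample. It then runs an adaptive classifier with budget $k$ whose choices are jointly measurable in the seed and the values read. Its errors are defined by (2), where the probability includes the seed. We call it *nonadaptive* if the set of features read depends on the seed only.

DEFINITION 4.1 *(RMC) The Randomized Minimax Classification problem is to minimize $\max\{e_1(h),e_2(h)\}$ over randomized classifiers with budget $k$. We denote the infimum by $\alpha_R(k)$.*

Clearly $\alpha_R(k)\le\alpha_A(k)\le\alpha_L(k)$. Two lemmas will be used to bound $\alpha_R(k)$ from below.

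LEMMA 4.1 *If a distribution $G$ satisfies $\int\phi_i\phi_i^T\,dG\preceq p^{-1}I$, then every randomized classifier $h$ has $e_i(h)\ge p\Pr_G\{h\ne i\}$.*

PROOF. For $0<p'<p$, the matrix $I-p'\int\phi_i\phi_i^T\,dG$ is positive definite, so it is the moment matrix of some measure $\nu$. Then $p'G+\nu$ is a distribution with moments $(\mu_i,\Sigma_i)$. Let $p'\uparrow p$. □

The second lemma is a standard argument in adaptive sensing; see for example [1].

LEMMA 4.2 *Let $G_i$ be normal with mean $x_i$ and a common positive definite covariance matrix $\Gamma$. Suppose that for every $T$ with $|T|\le k$ there is $u$ with $u_T=(x_2-x_1)_T$ and $u^T\Gamma^{-1}u\le\Delta^2$, where $\Delta\ge0$. Then every randomized classifier $h$ with budget $k$ satisfies*

$$\Pr\nolimits_{G_1}\{h\ne1\}+\Pr\nolimits_{G_2}\{h\ne2\}\ge1-\Delta/2.$$

PROOF. We may assume that no feature is read twice. Put $r=x_2-x_1$. Given the seed and the earlier readings, the next reading is normal under $G_1$ and $G_2$ with the same variance. The difference of the two conditional means depends on which features have been read, but not on their values.

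By the Schur complement formula, the conditional Kullback–Leibler divergences along a run which reads $T$ add up to

$$\tfrac12(r_T)^T(\Gamma_{TT})^{-1}r_T=\tfrac12\min\{u^T\Gamma^{-1}u\mid u_T=r_T\}\le\Delta^2/2.$$

By the chain rule, the divergence between the two laws of the whole run is at most $\Delta^2/2$. Pinsker's inequality bounds their total variation distance by $\Delta/2$. □

## 5. Relations between the Three Problems

We measure the difference between the covariance matrices by a number $\kappa\ge1$ such that

$$\kappa^{-1}c\,\Sigma_2\preceq\Sigma_1\preceq\kappa c\,\Sigma_2,\tag{4}$$

where $c>0$. Our main results are the following three theorems, in which $k\ge1$.

THEOREM 5.1 *Suppose that (4) holds for some $c>0$. Let $h$ be an adaptive classifier with budget $k$ and $e_1(h),e_2(h)<1$. Then some linear classifier $l$ using at most $33k\sqrt\kappa$ features satisfies $e_1(l)\le e_1(h)$ and $e_2(l)\le e_2(h)$. Consequently,*

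$$\alpha_L(33k\sqrt\kappa)\le\alpha_A(k).$$

THEOREM 5.2 *For arbitrary positive definite $\Sigma_1$ and $\Sigma_2$, the conclusions of Theorem 5.1 hold with $2^k-1$ in place of $33k\sqrt\kappa$.*

THEOREM 5.3 *Suppose that (4) holds with $c=1$, and let $0<\eta\le1$. Then*

$$\alpha_L\big(k\lceil54\kappa/\eta^3\rceil\big)\le2(1+\eta)\,\alpha_R(k).$$

The factor $2$ in Theorem 5.3 is needed even for $n=1$. Take $\mu_1=-1$, $\mu_2=1$, and unit variances, so that $\alpha_L(1)=1/2$. Choose Class 2 with probability $(1+x)/2$, truncated to $[0,1]$. The error on Class 1 is at most $\mathrm E(x+1)_+/2=\mathrm E|x+1|/4\le1/4$, and Class 2 is symmetric.

We begin with Theorem 5.1. Put $w_1=c$ and $w_2=1$, so that (4) reads

$$w_i\|u\|_i^2\le\kappa\,w_j\|u\|_j^2\qquad(u\in\Re^n,\ \{i,j\}=\{1,2\}).\tag{5}$$

Fix $\beta_1,\beta_2\in(0,1)$, and define the slack of a point in $B_i(\beta_i)$ by

$$s_i(z)=w_i\big(1/\beta_i-1-\|z-\mu_i\|_i^2\big).$$

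For a feature set $S$, let $\mathrm P(S)$ be the following problem, which can be written as a second order cone program:

$$\begin{array}{ll}\max& s_1(x_1)+s_2(x_2)\\ \text{subject to}& x_1\in B_1(\beta_1),\quad x_2\in B_2(\beta_2),\quad (x_1)_S=(x_2)_S.\end{array}$$

It is infeasible exactly when $S$ separates the two ellipsoids. Otherwise we denote its optimal value by $W(S)\ge0$.

Let $S\subset S'$, and let $(x_1,x_2)$ and $(x_1+d_1,x_2+d_2)$ solve $\mathrm P(S)$ and $\mathrm P(S')$. The second pair is feasible for $\mathrm P(S)$, so the derivative of the objective at the first pair in the direction $(d_1,d_2)$ is nonpositive. Hence

$$W(S)-W(S')\ge w_1\|d_1\|_1^2+w_2\|d_2\|_2^2,\qquad (x_2-x_1)_{S'}=(d_1-d_2)_{S'}.\tag{6}$$

Given $h$ and targets $\beta_i\in(e_i(h),1)$, we select features as follows.

**Selection procedure.** Set $S_0=\emptyset$. For $t=0,1,\dots$:

1. If $\mathrm P(S_t)$ is infeasible, return $S_t$. Otherwise let $(x_1,x_2)$ be its solution.
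2. Choose $\{i,j\}=\{1,2\}$ with $s_i(x_i)\ge s_j(x_j)$. We say that iteration $t$ has *type* $i$.
3. Run $h$ on $x_j$, and put $S_{t+1}=S_t\cup T(x_j)$.

We will show that the procedure runs $h$ at most $33\sqrt\kappa$ times. The next lemma is the core of the argument.

LEMMA 5.1 *Let $H_0\subset\dots\subset H_m$ be subspaces of a Euclidean space. Let $\epsilon_0\ge\dots\ge\epsilon_m\ge0$ and $\Lambda>0$, and let $Q\succeq O$ satisfy $\mathbf{tr}\,Q<1$. Suppose that for $t=0,\dots,m-1$ there are vectors $u_t$ and $v_t\in H_{t+1}\cap H_t^\perp$ such that*

$$\|u_t\|^2\le1-\epsilon_t,\qquad\|v_t\|^2\le\Lambda(\epsilon_t-\epsilon_{t+1}),\tag{7}$$

$$y^TQy\ge1\quad\text{for all }y\in u_t+v_t+H_{t+1}^\perp.\tag{8}$$

*Then $m\le1+2(\sqrt2+\sqrt5)\sqrt\Lambda$.*

PROOF. Since $u_t^TQu_t<1$, condition (8) gives $v_t\ne0$. The vectors $f_t=v_t/\|v_t\|$ are orthonormal. Put $y_t=u_t+v_t$.

We first prove a counting bound. Let $A\succeq O$ have largest eigenvalue at most $1-\gamma$, where $\gamma>0$. Let $J$ be a set of indices such that $y_t^TAy_t\ge1$ for $t\in J$ and $\sum_{t\in J}f_t^TAf_t\le R$. We claim that

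$$|J|\le2\sqrt{\Lambda R/\gamma}.\tag{9}$$

Indeed, for $t\in J$,

$$\|A^{1/2}v_t\|\ge1-\|A^{1/2}u_t\|\ge1-\sqrt{(1-\gamma)(1-\epsilon_t)}\ge\frac{\gamma+\epsilon_t}2.$$

Together with (7), this gives

$$1\le4\Lambda\,\frac{\epsilon_t-\epsilon_{t+1}}{(\gamma+\epsilon_t)^2}\,f_t^TAf_t\le4\Lambda\Big(\frac1{\gamma+\epsilon_{t+1}}-\frac1{\gamma+\epsilon_t}\Big)f_t^TAf_t.$$

The differences in parentheses are nonnegative and sum to at most $1/\gamma$. Taking square roots, summing over $J$, and using the Cauchy–Schwarz inequality proves (9).

Now let $1-\delta$ be the largest eigenvalue of $Q$, with a unit eigenvector $p$, and put $Q_0=Q-(1-\delta)pp^T$. Then $\delta>0$, $Q_0\succeq O$, $Q_0p=0$, and $\mathbf{tr}\,Q_0\le\delta$. Let $g_t$ be the orthogonal projection of $p$ onto $H_t^\perp$. The norms $\|g_t\|$ are nonincreasing, so all but at most one of the indices $0,\dots,m-1$ belong to

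$$J_1=\{t\mid\|g_{t+1}\|^2>4\delta\}\quad\text{or}\quad J_2=\{t\mid\|g_t\|^2\le4\delta\}.$$

Suppose that $t\in J_1$, which forces $\delta<1/4$. The vector

$$y=y_t-(p^Ty_t)\,g_{t+1}/\|g_{t+1}\|^2$$

lies in $y_t+H_{t+1}^\perp$ and is orthogonal to $p$. By (8),

$$1\le\|Q_0^{1/2}y\|\le\|Q_0^{1/2}y_t\|+|p^Ty_t|\frac{\sqrt\delta}{\|g_{t+1}\|}\le\|Q_0^{1/2}y_t\|+\frac{|p^Ty_t|}2.$$

Thus $y_t^TAy_t\ge1$ for $A=2Q_0+\frac12pp^T$. This matrix has largest eigenvalue $1/2$ and trace at most $1$. Applying (9) with $\gamma=1/2$ and $R=1$ gives $|J_1|\le2\sqrt{2\Lambda}$.

If $J_2$ is nonempty, let $t_0$ be its first element. The vectors $f_t$, $t\in J_2$, lie in $H_{t_0}^\perp$, so Bessel's inequality gives

$$\sum_{t\in J_2}f_t^TQf_t\le\|g_{t_0}\|^2+\mathbf{tr}\,Q_0\le5\delta.$$

Applying (9) with $A=Q$, $\gamma=\delta$, and $R=5\delta$ gives $|J_2|\le2\sqrt{5\Lambda}$. □

PROOF OF THEOREM 5.1. Fix $\beta_i\in(e_i(h),1)$ and run the selection procedure. By (3), we have $h(x_1)=1$ and $h(x_2)=2$ at each iteration. The two points agree on $S_t$, so (1) shows that $T(x_j)\not\subset S_t$. Hence the procedure stops.

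Call iteration $t$ *nonfinal* if $\mathrm P(S_{t+1})$ is feasible. We fix $i$ and count the nonfinal iterations of type $i$. Put

$$\hat z=\sqrt{\beta_i}\,\phi_i(z),\qquad Q=Q_i/\beta_i,\qquad\epsilon_t=\frac{\beta_iW(S_t)}{2w_i},$$

where $Q_i$ comes from Lemma 3.1. Then $\mathbf{tr}\,Q<1$, and $\hat z^TQ\hat z\ge1$ whenever $h(z)=j$. Define

$$H(S)=\Re\times\{\Sigma_i^{1/2}a\mid a\text{ is supported on }S\}.$$

Its orthogonal complement is $\{(0,\Sigma_i^{-1/2}u)\mid u_S=0\}$. Therefore

$$\hat z+H(S)^\perp=\{\hat z'\mid z'_S=z_S\}.\tag{10}$$

Consider a nonfinal iteration $t$ of type $i$. Let $u_t=\hat x_i$, and let $v_t$ be the orthogonal projection of $\hat x_j-\hat x_i$ onto $H(S_{t+1})$. Since $x_i$ and $x_j$ agree on $S_t$, the vector $v_t$ is orthogonal to $H(S_t)$. Since $s_i(x_i)\ge W(S_t)/2$, we have

$$\|u_t\|^2=1-\beta_is_i(x_i)/w_i\le1-\epsilon_t.$$

Take $d_1,d_2$ as in (6) for $S_t\subset S_{t+1}$. By (6) and (10), $v_t$ is also the projection of $\sqrt{\beta_i}\,(0,\Sigma_i^{-1/2}(d_i-d_j))$. Hence (5), (6), and the Cauchy–Schwarz inequality give

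$$\begin{aligned}\|v_t\|^2&\le\frac{\beta_i}{w_i}\Big(\sqrt{w_i}\,\|d_i\|_i+\sqrt{\kappa w_j}\,\|d_j\|_j\Big)^2\\&\le\frac{\beta_i}{w_i}(1+\kappa)\big(W(S_t)-W(S_{t+1})\big)\le4\kappa(\epsilon_t-\epsilon_{t+1}).\end{aligned}$$

Finally, $u_t+v_t+H(S_{t+1})^\perp=\hat x_j+H(S_{t+1})^\perp$. By (10), each element of this set is $\hat z$ for a point $z$ which agrees with $x_j$ on $T(x_j)$. Then $h(z)=j$ by (1), so $\hat z^TQ\hat z\ge1$.

If there are nonfinal iterations of type $i$, list them as $t_0<\dots<t_{m-1}$ and put $t_m=t_{m-1}+1$. The properties just proved remain true when $H(S_{t+1})$ is enlarged and $\epsilon_{t+1}$ is decreased. So Lemma 5.1 applies to the subspaces $H(S_{t_0}),\dots,H(S_{t_m})$ with $\Lambda=4\kappa$, and gives $m\le1+15\sqrt\kappa$. Counting both types and the final iteration, the procedure runs $h$ at most $3+30\sqrt\kappa\le33\sqrt\kappa$ times. It therefore returns at most $33k\sqrt\kappa$ features, and they separate $B_1(\beta_1)$ and $B_2(\beta_2)$.

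It remains to pass to the limit. Since $h$ takes both values, Lemma 2.1 gives $e_i(h)>0$. Let $\beta_i\downarrow e_i(h)$ along a sequence. Some set $S$ is returned infinitely often, and this set separates the interiors of $B_1(e_1(h))$ and $B_2(e_2(h))$. Lemma 2.2 now gives $l$. The inequality between the optimal values follows, because $\alpha_L\le1$ covers the classifiers with an error equal to $1$. □

The proof bounds the number of runs of $h$. Hence it also applies when the features have different nonnegative costs: the cost of $l$ is at most $33\sqrt\kappa$ times the largest cost of a run of $h$.

Theorem 5.2 does not follow by counting the nodes of a binary tree, since the first reading may send $h$ to any of the other features. The next lemma shows that, for convex sets, two of the continuations are enough.

LEMMA 5.2 *Let $A_1,A_2\subset\Re^n$ be convex. If an adaptive classifier with budget $k$ equals $1$ on $A_1$ and $2$ on $A_2$, then some set of at most $2^k-1$ features separates $A_1$ and $A_2$.*

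PROOF. We use induction on $k$. If the classifier is constant, one of the sets is empty, and $S=\emptyset$ works. Otherwise let $j$ be the first feature read. For a feature set $S$, put

$$I(S)=\{\xi\in\Re\mid\text{there are }z\in A_1,\ z'\in A_2\text{ with }z_j=z'_j=\xi,\ z_S=z'_S\}.$$

This set is a linear image of a convex set, so it is an interval, possibly empty.

For each $\xi$, apply the induction hypothesis to the slices $A_i\cap\{z_j=\xi\}$. It gives a set $S^\xi$ of at most $2^{k-1}-1$ features with $\xi\notin I(S^\xi)$. The intervals $I(S^\xi)$ form a finite family with empty intersection. By Helly's theorem on the line, $I(S^\xi)\cap I(S^{\xi'})=\emptyset$ for some $\xi,\xi'$. Then $\{j\}\cup S^\xi\cup S^{\xi'}$ separates $A_1$ and $A_2$. □

PROOF OF THEOREM 5.2. With $Q_i$ from Lemma 3.1, put $q_i(z)=\phi_i(z)^TQ_i\phi_i(z)$ and $A_i=\{z\mid q_i(z)<1\}$. The set $A_i$ is open and convex, and $h=i$ on it. It is nonempty because $\mathrm E\,q_i(x)=e_i(h)<1$ for $x\sim(\mu_i,\Sigma_i)$.

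Lemmas 5.2 and 2.2 give a linear classifier $l$ on at most $2^k-1$ features which is negative on $A_1$ and positive on $A_2$. It errs on Class $i$ only where $q_i\ge1$, so Markov's inequality gives $e_i(l)\le e_i(h)$. □

For a randomized classifier, a point which defeats one run need not defeat another. We use normal noise to hide the difference between $x_1$ and $x_2$ from all runs at once.

PROOF OF THEOREM 5.3. Put $\theta=\eta/3$ and $m=\lceil2\kappa/\theta^3\rceil$, and fix $0<\beta<\alpha_L(km)$. Consider $\mathrm P(S)$ with $\beta_1=\beta_2=\beta$ and $w_1=w_2=1$. By Lemma 2.2, it is feasible whenever $|S|\le km$.

Starting from the empty set, add $m$ times the set of at most $k$ features which decreases $W$ most. Since $W(\emptyset)\le2/\beta$, we meet a set $S$ with $|S|\le k(m-1)$ such that

$$W(S)-W(S\cup T)\le\frac2{\beta m}\qquad\text{for all }|T|\le k.$$

Let $(x_1,x_2)$ solve $\mathrm P(S)$. Let $G_i$ be normal with mean $x_i$ and covariance matrix

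$$\Gamma=\frac\theta\beta\,(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}\preceq\frac\theta\beta\,\Sigma_i.$$

For $|T|\le k$, apply (6) to $S\subset S\cup T$ and put $u=d_1-d_2$. Then $u_T=(x_2-x_1)_T$, and (5) gives

$$u^T\Gamma^{-1}u=\frac\beta\theta\big(\|u\|_1^2+\|u\|_2^2\big)\le\frac\beta\theta\cdot2(1+\kappa)\big(\|d_1\|_1^2+\|d_2\|_2^2\big)\le\frac{8\kappa}{\theta m}\le4\theta^2.$$

Also, $\|\phi_i(x_i)\|^2\le1/\beta$ implies $\int\phi_i\phi_i^T\,dG_i\preceq\frac{1+\theta}\beta I$. By Lemmas 4.1 and 4.2, every randomized classifier $h$ with budget $k$ satisfies

$$e_1(h)+e_2(h)\ge\frac{1-\theta}{1+\theta}\,\beta\ge\frac\beta{1+\eta}.$$

Letting $\beta\uparrow\alpha_L(km)$ completes the proof. □

## 6. Sharpness of the Relations

In this section, an *instance* means a dimension, two mean vectors, and two positive definite covariance matrices.

THEOREM 6.1 *Let $0<\varepsilon<1$, $\kappa\ge36/\varepsilon^2$, and $k\ge2\log_2\kappa$. Each of the following holds for some instance satisfying (4) with $c=1$.*

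*(i) We have $\alpha_A(k)\le\varepsilon$, while every nonadaptive classifier with budget at most $k\sqrt{\varepsilon\kappa}/24$ has $\max\{e_1,e_2\}\ge1/4$.*

*(ii) We have $\alpha_R(k)\le\varepsilon$, while every nonadaptive classifier with budget at most $k\varepsilon^2\kappa/72$ has $\max\{e_1,e_2\}\ge1/4$.*

THEOREM 6.2 *Let $0<\varepsilon<1$.*

*(i) For every $k\ge1$, there is an instance in which $\alpha_A(k)\le\varepsilon$, while every deterministic classifier depending on fewer than $2^k-1$ fixed features has $\max\{e_1,e_2\}\ge1-\varepsilon$.*

*(ii) For every $N\ge1$, there is an instance in which $\alpha_R(3)\le\varepsilon$, while every nonadaptive classifier with budget $N$ has $\max\{e_1,e_2\}\ge(1-\varepsilon)/2$.*

With $\varepsilon=1/20$, Theorem 6.1 shows that the orders in Theorems 5.1 and 5.3 are optimal in the stated range, for fixed $\eta$. They could not be improved even by allowing a nonlinear decision on a randomly chosen feature set.

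The first two proofs share a device. Let $L=2^r$, and take features $p_1,\dots,p_{L-1}$. Put $p_0=0$ and $p_L=1$, and define the increments $D_j=p_j-p_{j-1}$, which sum to $1$. Let $\pi^j\in\Re^{L-1}$ be the vector with $D_j=1$ and all other increments zero. Each of the following searches reads $r$ features and works for every $p\in\Re^{L-1}$.

- *Bisection* repeatedly halves the current range of indices and keeps the half with the larger total increment. It ends at an index $j$ with $D_j\ge1/L$.
- *Random bisection* keeps each half with probability proportional to the positive part of its total increment. For a half with positive increment, this probability is at most its increment divided by that of the current range. So the search ends at an index with positive increment, and reaches each such $j$ with probability at most $D_j$.

PROOF OF THEOREM 6.1. Let $L=2^r$ be the largest power of two not exceeding $\sqrt{\varepsilon\kappa}/3$ in case (i), or $\varepsilon^2\kappa/9$ in case (ii). Then $2\le L\le\kappa$, so $b=k-r\ge k/2$. Put $\tau^2=\varepsilon/(4L^3)$ in case (i), and $\tau=\varepsilon/(2L)$ in case (ii).

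The features are $p\in\Re^{L-1}$ and $y=(y_{jl})\in\Re^{L\times b}$. Let $(J,K)$ be uniform on the $Lb$ positions of $y$, and let $\mathbf 1_{JK}$ be the corresponding unit vector. Let $g$ be an independent standard normal vector. Define $(\mu_i,\Sigma_i)$ as the moments of

$$p=\pi^J,\qquad y=\chi_i\mathbf 1_{JK}+\frac\tau{\sqrt b}\,g,\qquad\text{where }\chi_1=1,\ \chi_2=0.\tag{11}$$

Both covariance matrices are positive definite, since the $\pi^j$ are affinely independent.

We check (4). Consider a linear function with coefficient vector $a$ on $y$. The noise contributes $V=\tau^2\|a\|^2/b$ to its variance in each class. Its remaining parts in the two classes differ by $a_{JK}$, whose variance is at most $\|a\|^2/(Lb)=V/(L\tau^2)$. So its variance in either class is at most $\max\{2,\,1+2/(L\tau^2)\}$ times its variance in the other. This factor is at most $9L^2/\varepsilon\le\kappa$ in case (i), and at most $9L/\varepsilon^2\le\kappa$ in case (ii).

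Couple the two distributions (11) through the same $J,K,g$. The samples then differ only in $y_{JK}$. A nonadaptive classifier with budget at most $Lb/2$ reads this feature with probability at most $1/2$, so $e_1+e_2\ge1/2$. Since $Lb/2\ge Lk/4$, this covers the budgets in the theorem.

The adaptive classifier finds an index $j$ by bisection in case (i), and by random bisection in case (ii). It then reads $y_{j1},\dots,y_{jb}$ and outputs $1$ exactly when $\sum_ly_{jl}\ge D_j/2$. It uses $r+b=k$ features.

For any $x\sim(\mu_i,\Sigma_i)$, the affine function $R_j=\sum_ly_{jl}-\chi_iD_j$ has mean $0$ and variance $\tau^2$. An error requires $|R_j|\ge D_j/2$ at the index found. In case (i), its probability is at most

$$\sum_j\Pr\{|R_j|\ge1/(2L)\}\le4L^3\tau^2=\varepsilon.$$

In case (ii), its conditional probability given $x$ is at most $\sum_j2|R_j|$, whose expectation is at most $2L\tau=\varepsilon$. □

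The next example shares the links of a chain alternately between the classes. A similar pattern appears in the lower bounds of Arjevani and Shamir [2] for distributed optimization, which build on Nesterov [11].

PROOF OF THEOREM 6.2 (i). Let $L=2^k$, and use only the $2^k-1$ features $p$. Let $\mu_i$ and $C_i$ be the mean and covariance matrix of $\pi^J$, where $J$ is uniform on the indices congruent to $i$ modulo $2$. Put $\Sigma_i=\sigma^2C_i+\tau^2I$, where $\tau^2=\varepsilon/L^3$.

Find $j$ by bisection, and output the class with the parity of $j$. Under Class $i$, each increment of the other parity has mean $0$ and variance at most $2\tau^2$. By Chebyshev's inequality, the error is at most $(L/2)\cdot2\tau^2L^2=\varepsilon$, whatever $\sigma$ is.

If $j\equiv i$, then $\pi^j-\mu_i$ lies in the range of $C_i$. Hence we can choose $\sigma$ so large that $\|\pi^j-\mu_i\|_i^2\le\varepsilon$ for all such $i,j$. A deterministic classifier which ignores $p_j$ gives the same output on $\pi^j$ and $\pi^{j+1}$, so it is wrong on one of them. By Lemma 2.1, one of its errors is at least $1/(1+\varepsilon)\ge1-\varepsilon$. □

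The last example uses the dominance of the maximal term of a polynomial, a basic idea of Wiman–Valiron theory [6].

PROOF OF THEOREM 6.2 (ii). Put $L=\lceil N/\varepsilon\rceil$, $M=\lceil6L/\varepsilon\rceil$, and $\gamma=9^{-ML}/(3L)$. The features are $y\in\Re^L$ and $z\in\Re^{M+1}$. With $\chi_i$ as in (11), let $F_i$ be the affine subspace of points

$$y=\chi_i\lambda,\qquad z_a=\sum_{j=1}^L\lambda_j9^{aj}\quad(a=1,\dots,M+1),$$

where $\lambda\in\Re^L$ and $\sum_j\lambda_j=1$. Take $\lambda$ to be a uniformly random coordinate vector, and add independent normal noise with covariance matrix $\tau^2I$ to the point. Let $(\mu_i,\Sigma_i)$ be the resulting moments.

The coupled samples of the two classes differ only in one uniformly random coordinate of $y$. Hence a nonadaptive classifier with budget $N$ has $e_1+e_2\ge1-N/L\ge1-\varepsilon$.

The randomized classifier draws $a$ uniformly from $\{1,\dots,M\}$ and reads $z_a$ and $z_{a+1}$. It lets $j$ be the integer nearest to $\log_9|z_{a+1}/z_a|$, or $j=1$ if this is undefined or out of range. It then reads $y_j$ and outputs $1$ exactly when $|y_j|>\gamma$.

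For $x\sim(\mu_i,\Sigma_i)$, the expected squared distance to $F_i$ is at most $n\tau^2$. Choose $\tau$ so small that the distance exceeds $\gamma$ with probability at most $\varepsilon/2$. It remains to treat a sample within $\gamma$ of a point of $F_i$, say with parameter $\lambda$.

For $a=0,\dots,M+2$, let $\nu(a)$ be the largest index which maximizes $|\lambda_j|9^{aj}$. The function $\nu$ is nondecreasing, so $\nu(a-1)=\nu(a+2)$ except with probability at most $3L/M\le\varepsilon/2$. Suppose that this equality holds, with common value $j$. Comparing terms at $a'-1$ and $a'+1$ gives

$$|\lambda_l|9^{a'l}\le9^{-|l-j|}|\lambda_j|9^{a'j}\qquad(a'=a,a+1;\ l=1,\dots,L).$$

So the other terms of $z_{a'}$ total at most a quarter of the $j$th term in absolute value. That term has absolute value at least $1/L\ge12\gamma$. Each reading therefore has relative error at most $1/3$ from its $j$th term. The observed ratio lies in $[9^j/2,\ 2\cdot9^j]$, and the classifier recovers $j$.

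Finally, $|\lambda_j|\ge9^{-ML}/L=3\gamma$. Thus $|y_j|\ge2\gamma$ in Class 1 and $|y_j|\le\gamma$ in Class 2, and the output is correct. □

## 7. Conclusion

We have determined how many features a linear minimax classifier needs in order to compete with a nonlinear classifier which reads $k$ features adaptively. When the covariance matrices agree within a large factor $\kappa$ and $k\ge2\log_2\kappa$, the order is $k\sqrt\kappa$ against deterministic classifiers, with no loss in the errors. Against randomized classifiers it is $k\kappa$, with a loss of a factor close to $2$. For unrestricted positive definite covariance matrices, the number is exactly $2^k-1$ in the deterministic case and is unbounded in the randomized case, already for $k=3$. Thus the optimality of linear classifiers found in [8] survives a feature budget, at a price governed by the difference between the covariance matrices.

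The upper bounds hold for all $k$ and $\kappa$, but we have not determined the exact joint order when $k<2\log_2\kappa$. We have also made no attempt to optimize the constants or the dependence on $\eta$.
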